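# On the Optimal Convergence Rate of Schwarz-type Smoothers for an Elliptic Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-shot multigrid method of Simon and Zulehner for a distributed optimal control problem, discretized by linear elements on uniformly refined triangulations of a convex polygon. With $m$ steps of their additive Schwarz-type smoother the known convergence rate is $O(1/\sqrt m)$. We show that this is sharp for their local matrices. Changing one weight in a diagonal matrix improves the W-cycle rate to $O(\sqrt{\ln m}/m)$ for large $m$, uniformly in the mesh size and the regularization parameter. No bounded weight and no damping parameters in the standard range give a better order: on fine grids the two-grid contraction number is at least $c\sqrt{\ln m}/m$, in every norm that is equivalent to the Euclidean norm up to powers of the mesh size.

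## 1 Introduction

One-shot multigrid methods for the optimality system (KKT system) of an elliptic control problem treat the state $y$, the control $u$ and the adjoint state $p$ simultaneously. Their convergence theory describes how the contraction number decays with the number $m$ of smoothing steps. The answer depends on the type of smoother.

One group of smoothers contains a global inner solve. Braess–Sarazin smoothers and their inexact variants belong to it, see [2], [17]. For optimal control, Brenner, Liu and Sung [4] obtain the rate $O(1/m)$, robustly in the regularization parameter $\nu$, by approximately solving a reaction-diffusion problem in every smoothing step.

A second group uses local operations only. The Schwarz-type smoothers of Schöberl and Zulehner [12] and the related block smoothers in [5] have the smoothing rate $O(1/\sqrt m)$. The $\nu$-robust methods in [11], [14], [15] are proved to converge at the same rate. We know of no better proved rate for local smoothers for the control problem. Smoothing factors from local Fourier analysis can be found in [7].

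Our starting point is the patch smoother of Simon and Zulehner [13]. It is determined by a diagonal matrix $\hat A$ and a damping parameter, and two choices for the state block of $\hat A$ are compared in [13]. The diagonal of the mass matrix is discarded, because it violates the scaling condition of the analysis. For the diagonal of the stiffness matrix the rate $O(1/\sqrt m)$ is proved, with constants depending on $\nu$.

Our aim is to find out how far this rate can be improved. We take the diagonal belonging to the bilinear form $(y,z)+\gamma(\nabla y,\nabla z)$, so that the two choices become $\gamma=0$ and $\gamma=1$. The patches and the cost of a step do not depend on $\gamma$. For the model problem of [13], with mesh size $h$, we prove the following.

- For $\gamma=\min(\sqrt\nu,\theta h^2)$, with $\theta$ a suitable multiple of $m/\ln m$ and $m$ large, the W-cycle converges at the rate $O(\sqrt{\ln m}/m)$, uniformly in $h$ and $\nu$ (Theorem 4).
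- For every bounded choice of $\gamma$, which may depend on $h$, $m$ and $\nu$, the two-grid contraction number is at least $c\sqrt{\ln m}/m$ as $h\to0$. For $\gamma=1$ it is at least $c/\sqrt m$ (Theorem 5). This holds for all level-independent damping parameters in the range (10) below, and in all norms equivalent to the Euclidean norm up to powers of $h$.

The reason is that the smoother is an implicit time stepping scheme for a damped oscillator, with friction $a\approx(1+\gamma h^{-2})^{-1}$. Too little friction leaves oscillating error components, and too much leaves slowly creeping ones. The two effects contribute terms of the form $m^{-1/2}e^{-Cam}$ and $\sqrt{a/m}$. The choices in [13] lie at the two extremes.

Several ideas are borrowed. Acceleration by tuned friction is Polyak's heavy ball principle [10], and polynomial acceleration of smoothers is well known for definite problems, see [6], [8]. Theorem 1 is a discrete analogue of decay estimates for damped wave equations, see [9]. The weight $\gamma=\sqrt\nu$ comes from [11], and our norm is a $K$-functional [1]. The lower bound combines local Fourier analysis [3] with the wave packet argument familiar from pseudospectra [16].

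Section 2 describes the smoother and proves an improved abstract smoothing estimate. Section 3 lists the properties needed for multigrid convergence. Section 4 introduces the control problem and the norms, and Sections 5 and 6 verify the approximation and smoothing properties. The lower bounds are proved in Section 7, and Section 8 comments on the scope of the results.

## 2 The framework

Let $A$, $\hat A$, $\hat S$ be symmetric and positive definite, and set

$$\mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad \hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\B&B\hat A^{-1}B^T-\hat S\end{pmatrix},\qquad \mathcal M=I-\hat{\mathcal K}^{-1}\mathcal K. \tag{1}$$

By [12], the additive Schwarz-type smoothers have iteration matrices of this form. We write

$$Q_x=\hat A-A,\qquad Q_p=\hat S-B\hat A^{-1}B^T,\qquad \mathcal Q=\begin{pmatrix}Q_x&0\\0&Q_p\end{pmatrix},$$

and $\|v\|_S^2=(Sv,v)_{\ell^2}$. Since $\hat{\mathcal K}-\mathcal K$ has the diagonal blocks $Q_x$ and $-Q_p$, the errors $e^j=(x^j,p^j)=\mathcal M^je^0$ satisfy

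$$Q_x(x^j-x^{j-1})=-Ax^j-B^Tp^j,\qquad Q_p(p^j-p^{j-1})=Bx^j. \tag{2}$$

The estimate in [12], [13] gives $\|\mathcal Ke^m\|_{\mathcal Q^{-1}}=O(1/\sqrt m)\|e^0\|_{\mathcal Q}$. It can be improved by using the friction term $Ax^j$.

**Theorem 1.** *Assume that $Q_p>0$ and $0<Q_x\le\kappa A$ with $\kappa\ge1$. Then, for all $m\ge1$, we have $\|e^m\|_{\mathcal Q}\le\|e^0\|_{\mathcal Q}$ and*

$$m\|x^m\|_A^2+m^2\|\mathcal Ke^m\|_{\mathcal Q^{-1}}^2+\|e^m-e^0\|_{\mathcal Q}^2\le20\,m\left(\|x^0\|_A^2+\kappa\|\mathcal Ke^0\|_{\mathcal Q^{-1}}^2\right). \tag{3}$$

*If $m\ge\max(3,\,50\kappa\ln\kappa)$, then also*

$$m\|x^m\|_A^2+m^2\|\mathcal Ke^m\|_{\mathcal Q^{-1}}^2\le880\,\|e^0\|_{\mathcal Q}^2. \tag{4}$$

*Proof.* For $j\ge0$ define $d^j=(v^j,w^j)$ by $Q_xv^j=-Ax^j-B^Tp^j$ and $Q_pw^j=Bx^j$. Then $\|d^j\|_{\mathcal Q}=\|\mathcal Ke^j\|_{\mathcal Q^{-1}}$. For $j\ge1$ we have $d^j=e^j-e^{j-1}$, and the sequence $(d^j)$ also satisfies (2).

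Put $G_j=\|e^j\|_{\mathcal Q}^2$. From $(\mathcal Qe^j,d^j)=-\|x^j\|_A^2$, and the same identity for $(d^j)$, we get

$$G_{j-1}-G_j=2\|x^j\|_A^2+\|d^j\|_{\mathcal Q}^2,\qquad \|d^{j-1}\|_{\mathcal Q}^2-\|d^j\|_{\mathcal Q}^2=2\|v^j\|_A^2+\|d^j-d^{j-1}\|_{\mathcal Q}^2. \tag{5}$$

In particular $G_j$ and $\|d^j\|_{\mathcal Q}$ are non-increasing. We introduce the modified energy

$$H_j=\|x^j\|_A^2+2(Q_xx^j,v^j)+2\kappa\|d^j\|_{\mathcal Q}^2 .$$

The middle term is bounded in modulus by $\frac23\|x^j\|_A^2+\frac32\kappa\|d^j\|_{\mathcal Q}^2$. Hence

$$\tfrac13\|x^j\|_A^2\le H_j\le2\|x^j\|_A^2+4\kappa\|d^j\|_{\mathcal Q}^2. \tag{6}$$

The increments of the first two terms of $H_j$ are given by

$$\|x^j\|_A^2-\|x^{j-1}\|_A^2=2(Ax^j,v^j)-\|v^j\|_A^2,$$

$$(Q_xx^j,v^j)-(Q_xx^{j-1},v^{j-1})=-(Ax^j,v^j)-\|w^j\|_{Q_p}^2+(Q_xv^j,v^{j-1}).$$

Moreover, $2(Q_xv^j,v^{j-1})\le3\|v^j\|_{Q_x}^2+\|d^j-d^{j-1}\|_{\mathcal Q}^2$. By (5), the increment of the third term is at most $-4\|v^j\|_{Q_x}^2-\|d^j-d^{j-1}\|_{\mathcal Q}^2$. Adding up gives

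$$H_{j-1}-H_j\ge\|d^j\|_{\mathcal Q}^2. \tag{7}$$

Thus $\|x^m\|_A^2\le3H_0$, $m\|d^m\|_{\mathcal Q}^2\le H_0$ and $\|e^m-e^0\|_{\mathcal Q}^2\le mH_0$, which proves (3).

Next, (5), (6) and (7) imply $H_1\le4\kappa G_0$ and

$$H_j\le(G_{j-1}-G_j)+4\kappa(H_{j-1}-H_j). \tag{8}$$

Let $n=\lfloor m/3\rfloor$, so that $n\ge m/5\ge10\kappa\ln\kappa$. Solving (8) for $H_j$ and iterating, we obtain

$$4\kappa H_n\le4\kappa\Big(\frac{4\kappa}{1+4\kappa}\Big)^{n-1}H_1+G_0\le\left(20\kappa^2e^{-n/(5\kappa)}+1\right)G_0\le21G_0.$$

Summing (8) over $n<j\le2n$ gives $nH_{2n}\le22G_0$. Finally, $\|x^m\|_A^2\le3H_{2n}$ by (6) and $n\|d^m\|_{\mathcal Q}^2\le H_{2n}$ by (7). This proves (4). □

## 3 Multigrid convergence analysis

Consider nested spaces on levels $k=0,1,\dots$, and let $\Pi_k$ be the Galerkin projection from level $k$ to level $k-1$. With $m$ pre-smoothing steps, the two-grid method and the W-cycle have the error propagation operators

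$$E_k=(I-\Pi_k)\mathcal M_k^m,\qquad W_k=E_k+W_{k-1}^2\Pi_k\mathcal M_k^m,\qquad W_0=0.$$

As in Hackbusch's theory [6], we look for two norms with the following properties on all levels $k\ge1$.

- **(A)** Approximation: $|||(I-\Pi_k)e|||_{0,k}\le c_A|||e|||_{2,k}$.
- **(S)** Smoothing: $|||\mathcal M_k^me|||_{2,k}\le\eta\,|||e|||_{0,k}$.
- **(B)** Boundedness: $|||\mathcal M_k^me|||_{0,k}\le C_0|||e|||_{0,k}$, and on the space of level $k-1$ the norms $|||\cdot|||_{0,k}$ and $|||\cdot|||_{0,k-1}$ differ at most by the factor $C_0\ge1$.

In the operator norm induced by $|||\cdot|||_{0,k}$ these properties give $\|E_k\|\le c_A\eta$ and $\|W_k-E_k\|\le C_0^2(C_0+c_A\eta)\|W_{k-1}\|^2$. If $8C_0^3c_A\eta\le1$, induction yields

$$\|W_k\|\le2c_A\eta,\qquad \|W_k-E_k\|\le8C_0^3(c_A\eta)^2. \tag{9}$$

In our application both norms and the constant $c_A$ will depend on $m$.

## 4 Application to an optimal control problem

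Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, let $\nu>0$, and let $\|\cdot\|$ denote the $L^2(\Omega)$ norm. As in [13], we minimize $\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2$ subject to

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial y/\partial n=0\ \text{ on }\partial\Omega.$$

The triangulations $\mathcal T_k$, of mesh size $h_k=2^{-k}h_0$, arise from $\mathcal T_0$ by repeatedly joining edge midpoints. All three unknowns are discretized in the space $V_k$ of continuous piecewise linear functions, which we identify with their nodal vectors. Let $M_k$ and $K_k$ represent the $L^2$ and $H^1$ scalar products. The KKT matrix has the form (1) with $x=(y,u)$ and

$$A_k=\begin{pmatrix}M_k&0\\0&\nu M_k\end{pmatrix},\qquad B_k=\begin{pmatrix}K_k&-M_k\end{pmatrix}.$$

The patch of a node consists of the value of $p$ at that node and the values of $y$ and $u$ at the node and its neighbors. For diagonal $\hat A_k$, the construction in [13, Section 6] leads to (1) with

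$$\hat S_k=\tau^{-1}\operatorname{diag}(B_k\mathcal D_k\hat A_k^{-1}B_k^T).$$

Here the diagonal matrix $\mathcal D_k\ge3I$ contains the overlap depths, that is, the valences plus one. We choose

$$\hat A_k=\frac1\sigma\begin{pmatrix}\operatorname{diag}\big(M_k+\gamma_k(K_k-M_k)\big)&0\\0&\nu\operatorname{diag}M_k\end{pmatrix},\qquad\gamma_k\ge0.$$

For $\gamma_k=0$ and $\gamma_k=1$ these are the two matrices of [13], with the factor $\nu$ in the control block as in Lemma 4 there. The damping parameters are independent of $k$ and satisfy

$$0<\sigma\le1/4,\qquad0<\tau\le1/n_p. \tag{10}$$

Here $n_p\ge19$ is the maximum, over all nodes and levels, of the number of nodes at most two edges away from a node. It bounds the number of non-zero entries per row of $B_k\hat A_k^{-1}B_k^T$, as required in [13]. Since $M_k\le2\operatorname{diag}M_k$, we have

$$\hat A_k\ge2A_k,\qquad\hat S_k\ge3B_k\hat A_k^{-1}B_k^T. \tag{11}$$

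In Sections 4–6 the constants hidden in $\lesssim$ and $\sim$ depend only on $\mathcal T_0$, $\sigma$ and $\tau$.

Define $L_k\colon V_k\to V_k$ by $(L_kv,w)_{L^2}=(v,w)_{H^1}$. For $e=(y,u,p)\in V_k^3$ and $q\in V_k$ we use the residuals

$$f_y=y+L_kp,\qquad f_u=\nu u-p,\qquad f_p=L_ky-u,$$

and the quantities

$$X(e)^2=\|y\|^2+\nu\|u\|^2,\qquad|q|_k^2=\|L_kq\|^2+\nu^{-1}\|q\|^2.$$

The following stability estimate is of a standard type, cf. [4], [11].

**Lemma 1.** *For all $e=(y,u,p)\in V_k^3$,*

$$\|y\|^2+\nu\|L_ky\|^2+|p|_k^2=\|y+L_kp\|^2+\nu\|L_ky-p/\nu\|^2, \tag{12}$$

$$X(e)+|p|_k\lesssim\|f_y\|+\nu^{-1/2}\|f_u\|+\nu^{1/2}\|f_p\|. \tag{13}$$

*Proof.* The mixed terms on the right of (12) cancel. For (13), use $L_ky-p/\nu=f_p+f_u/\nu$ and $u=(p+f_u)/\nu$. □

From here to the end of Section 6 we take

$$\gamma_k=\min(\sqrt\nu,\theta h_k^2),\qquad0\le\theta\le m-1, \tag{14}$$

and we set

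$$\omega_k=1+\gamma_kh_k^{-2},\qquad s_k^2=\omega_k^{-1}h_k^{-4}+\nu^{-1}.$$

Note that $\omega_k\sim\omega_{k-1}$ and $s_k\sim s_{k-1}$. The diagonal entries of the two blocks of $\hat A_k$ and of $\hat S_k$ are of the order $\omega_kh_k^2$, $\nu h_k^2$ and $s_k^2h_k^2$. Together with (11) and $M_k\sim h_k^2I$ this shows

$$\begin{aligned}\|e\|_{\mathcal Q_k}^2&\sim\|e\|_k^2:=\omega_k\|y\|^2+\nu\|u\|^2+s_k^2\|p\|^2,\\ \|\mathcal K_ke\|_{\mathcal Q_k^{-1}}^2&\sim R_k(e)^2:=\omega_k^{-1}\|f_y\|^2+\nu^{-1}\|f_u\|^2+s_k^{-2}\|f_p\|^2.\end{aligned} \tag{15}$$

We distinguish two cases.

- **Case I:** $h_k^4>\nu$. Then $\omega_k\le2$ and $\nu s_k^2\le2$.
- **Case II:** $h_k^4\le\nu$. Then $\chi_k:=\omega_kh_k^2/\sqrt\nu\le2$, and therefore

$$s_k\sim\omega_k^{-1/2}h_k^{-2},\qquad\sqrt\nu\,s_k\sim\sqrt{\omega_k}/\chi_k. \tag{16}$$

The coarse grid correction creates a smooth error in $p$ that can be large in $\|\cdot\|_k$. We therefore measure such errors in a weaker way. With $\iota q=(0,q/\nu,q)$ let

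$$|||e|||_{0,k}=\inf_{q\in V_k}\Big(\|e-\iota q\|_k+\sqrt m\,|q|_k\Big),\qquad|||e|||_{2,k}=R_k(e)+m^{-1/2}X(e).$$

The first norm still controls the $L^2$ error:

$$X(e)+\nu^{-1/2}\|p\|\lesssim|||e|||_{0,k}\le\|e\|_k. \tag{17}$$

Let $\pi_0$ and $\pi_1$ be the $L^2$- and $H^1$-orthogonal projections from $V_k$ onto $V_{k-1}$. Then

$$L_{k-1}\pi_1=\pi_0L_k,\qquad\|v-\pi_1v\|\lesssim h_k^2\|L_kv\|\quad\text{for }v\in V_k. \tag{18}$$

The second relation is the usual $L^2$ error estimate on a convex domain: $v$ and $\pi_1v$ are Galerkin solutions for the right-hand side $L_kv$.

**Lemma 2.** *On $V_{k-1}^3$ we have $|||\cdot|||_{0,k}\sim|||\cdot|||_{0,k-1}$. Moreover,*

$$|||\iota q|||_{0,k}\lesssim\min(\sqrt m,\sqrt\nu\,s_k)\,|q|_{k-1}\quad\text{for all }q\in V_{k-1}. \tag{19}$$

*Proof.* Observe that $\|\iota q\|_k\le\sqrt2\,s_k\|q\|$. This gives (19) with the factor $\sqrt\nu s_k$.

We claim that for each $q$ in one of the spaces $V_{k-1}$, $V_k$ there is a $\tilde q$ in the other one with

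$$s_k\|q-\tilde q\|+|\tilde q|\lesssim|q|,$$

where $|\cdot|$ is taken on the respective level. In Case I take $\tilde q=0$. In Case II take $\tilde q=\pi_1q$ if $q\in V_k$. If $q\in V_{k-1}$, take $\tilde q=L_k^{-1}L_{k-1}q$, so that $\pi_1\tilde q=q$. By (18), $\|L\tilde q\|\le\|Lq\|$ and $\|q-\tilde q\|\lesssim h_k^2|q|$. The claim follows from $\nu^{-1/2}\le s_k\lesssim h_k^{-2}$.

Replacing $q$ by $\tilde q$ in the infimum gives the norm equivalence and (19) with the factor $\sqrt m$. □

## 5 Approximation property

We fix $e=(y,u,p)\in V_k^3$, drop the index $k$ from $h,\omega,s,\chi$, and write $R=R_k(e)$, $X=X(e)$. The projection $\Pi_ke=(y_c,u_c,p_c)$ has the residuals $\pi_0f_y$, $\pi_0f_u$, $\pi_0f_p$ on level $k-1$.

In Case I, estimate (13) on both levels gives $\|e\|_k+\|\Pi_ke\|_k\lesssim R$. So

$$|||(I-\Pi_k)e|||_{0,k}\lesssim R. \tag{20}$$

Case II is the subject of the next lemma.

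**Lemma 3.** *In Case II,*

$$|||(I-\Pi_k)e|||_{0,k}\lesssim\Big(1+\min\big(\chi^{-1},\sqrt{m/\omega}\big)\Big)R+\omega^{-1/2}X. \tag{21}$$

*Proof.* Set

$$y^\perp=y-\pi_1y,\quad p^\perp=p-\pi_1p,\quad\delta y=y_c-\pi_1y,\quad\delta p=p_c-\pi_1p.$$

Since $\nu(u-u_c)=p-p_c+(I-\pi_0)f_u$, we have

$$(I-\Pi_k)e=\big(y^\perp-\delta y,\ \nu^{-1}(I-\pi_0)f_u,\ 0\big)+\iota p^\perp-\iota\,\delta p. \tag{22}$$

We use (16) and (18) with $L_ky=f_p+u$ and $L_kp=f_y-y$ to obtain

$$\sqrt\omega\,\|y^\perp\|\lesssim R+\chi\,\omega^{-1/2}X,\qquad s\|p^\perp\|\lesssim R+\omega^{-1/2}X. \tag{23}$$

By (18), the coarse grid equations are equivalent to the relation for $u_c$ used above together with

$$\delta y+L_{k-1}\delta p=\pi_0y^\perp,\qquad L_{k-1}\delta y-\delta p/\nu=-\pi_0p^\perp/\nu.$$

Now apply (12) on level $k-1$. With $\sqrt{\omega/\nu}\sim\chi s$ and $\chi\le2$ this gives

$$\sqrt\omega\,\big(\|\delta y\|+|\delta p|_{k-1}\big)\lesssim\sqrt\omega\,\|y^\perp\|+\chi s\|p^\perp\|\lesssim R+\chi\,\omega^{-1/2}X. \tag{24}$$

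By (23) and (24), the first two terms of (22) have $\|\cdot\|_k$-norm $\lesssim R+\omega^{-1/2}X$. For the last term, (19), (16) and (24) yield

$$|||\iota\,\delta p|||_{0,k}\lesssim\min\big(\chi^{-1},\sqrt{m/\omega}\big)\big(R+\chi\,\omega^{-1/2}X\big).$$

This implies (21). □

If $\gamma_k=\theta h^2$, then $\omega=1+\theta\le m$, and the right-hand side of (21) is $\lesssim\sqrt{m/(1+\theta)}\,|||e|||_{2,k}$. If $\gamma_k=\sqrt\nu$, then $\chi\ge1$. In that case (13) and (16) give $X\lesssim\sqrt\omega R$, so (20) holds again. Altogether we have proved:

**Theorem 2.** *For the weights (14), property (A) holds with $c_A\lesssim\sqrt{m/(1+\theta)}$.*

## 6 Smoothing property

By (11) and (15), Theorem 1 applies on level $k$ with $\kappa=C_1\omega_k\le C_1(1+\theta)$, where $C_1\ge1$ depends only on $\mathcal T_0$ and $\sigma$. Set $c_0=1/(50C_1)$ and assume

$$m\ge3,\qquad1+\theta\le c_0\,\frac m{\ln m}. \tag{25}$$

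Then $m\ge50\kappa\ln\kappa$. Errors of the form $\iota q$ are treated separately.

**Lemma 4.** *For all $q\in V_k$,*

$$m\,|||\mathcal M_k^m\iota q|||_{2,k}+\|\mathcal M_k^m\iota q-\iota q\|_k\lesssim\sqrt m\,|q|_k.$$

*Proof.* The residuals of $\iota q$ are $f_y=L_kq$, $f_u=0$ and $f_p=-q/\nu$. Hence

$$X(\iota q)^2+\omega_kR_k(\iota q)^2=\|L_kq\|^2+\Big(1+\frac{\omega_k}{\nu s_k^2}\Big)\frac{\|q\|^2}\nu .$$

The quotient $\omega_k/(\nu s_k^2)$ is at most $\omega_k\le2$ in Case I and at most $\chi_k^2\le4$ in Case II. So the expression is at most $5|q|_k^2$, and (3) with (15) proves the lemma. □

Now split $e=(e-\iota q)+\iota q$ with arbitrary $q\in V_k$. Apply (4) and the monotonicity of $\|\cdot\|_{\mathcal Q_k}$ to the first part, and Lemma 4 to the second. We obtain

$$m\,|||\mathcal M_k^me|||_{2,k}+\|\mathcal M_k^me-\iota q\|_k\lesssim\|e-\iota q\|_k+\sqrt m\,|q|_k.$$

Taking the infimum over $q$ and recalling Lemma 2, we arrive at:

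**Theorem 3.** *Under (14) and (25), property (S) holds with $\eta\lesssim1/m$, and (B) holds with $C_0\lesssim1$.*

Theorems 2 and 3 and (9) give the first main result.

**Theorem 4.** *Let $\sigma,\tau$ satisfy (10). There are constants $C$ and $m_0$, depending only on $\mathcal T_0,\sigma,\tau$, with the following property. If $m\ge m_0$ and the weights satisfy (14) and (25), then for all $k\ge1$ and $\nu>0$ the two-grid method and the W-cycle have contraction numbers at most*

$$\frac C{\sqrt{(1+\theta)\,m}}$$

*in the norm $|||\cdot|||_{0,k}$. For $1+\theta=c_0m/\ln m$ this bound is $O(\sqrt{\ln m}/m)$.*

The case $\theta=0$ shows that the mass matrix smoother discarded in [13] also converges uniformly in $k$ and $\nu$ for large $m$.

## 7 Lower bounds

Since Theorem 4 uses a non-standard norm, a converse should not be tied to a particular norm. We call a family of norms $\|\cdot\|_{(k)}$ on $V_k^3$ *admissible* if, for some $N_0$ and all large $k$,

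$$h_k^{N_0}\|e\|_{\ell^2}\le\|e\|_{(k)}\le h_k^{-N_0}\|e\|_{\ell^2}.$$

The norms and $N_0$ may depend on $m$ and $\nu$. Sobolev norms, the mesh-dependent norm of [13] and, by (17), the norms $|||\cdot|||_{0,k}$ are admissible.

In this section $m\ge2$, $\nu>0$ and parameters $\sigma,\tau$ satisfying (10) are fixed, and $(\gamma_k)$ is any bounded non-negative sequence.

Choose a triangle of $\mathcal T_0$. We identify the nodes of $\mathcal T_k$ in it with points of $\mathbb Z^2$, such that the edges have the directions $(1,0)$, $(0,1)$, $(1,1)$, the coarse nodes lie in $2\mathbb Z^2$, and the origin is near the barycenter. On a disc of radius proportional to $1/h_k$ about the origin all matrices have constant stencils, and the overlap depth is 7.

Let $t_k$ be the area of a triangle of $\mathcal T_k$ in this disc. The matrix $M_k$ has diagonal entry $t_k$ and symbol $2t_k\mu(\xi)$, and the prolongation has the normalized symbol $\phi(\xi)$, where

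$$\mu=\tfrac12+\tfrac16\psi,\qquad\phi=\tfrac14(1+\psi),\qquad\psi(\xi)=\cos\xi_1+\cos\xi_2+\cos(\xi_1+\xi_2).$$

The seven-point stencil of $K_k-M_k$ does not depend on $k$. Denote its central entry by $\ell_0$, the sum of its squared entries by $\Sigma$, and its symbol by $\ell(\xi)$. Then $0<\ell(\xi)\le\sqrt{7\Sigma}$ for $\xi\notin2\pi\mathbb Z^2$. The diagonal entries of $\hat A_k$ and $\hat S_k$ in the disc are

$$D_y=\frac{t_k+\gamma_k\ell_0}\sigma,\qquad D_u=\frac{\nu t_k}\sigma,\qquad D_p=\frac7\tau\Big(\frac{\Sigma+O(t_k)}{D_y}+O(t_k)\Big).$$

We multiply $y,u,p$ by the square roots of these numbers. In the disc this turns $\hat A_k$ and $\hat S_k$ into identities, and it does not affect admissibility. Since $D_y$ is bounded, $D_yD_p\to7\Sigma/\tau$ and $t_k^2/(D_uD_p)\to0$.

Pass to a subsequence along which the friction converges:

$$\frac{2\sigma t_k}{t_k+\gamma_k\ell_0}\to a\in[0,\tfrac12]. \tag{26}$$

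The scaled symbol of $\mathcal K_k$ then converges to

$$\mathcal K(\xi)=\begin{pmatrix}a\mu&0&\beta\\0&2\sigma\mu&0\\\beta&0&0\end{pmatrix},\qquad\beta(\xi)=\sqrt{\frac\tau{7\Sigma}}\,\ell(\xi)\le\frac12 .$$

The two-grid method on $\mathbb Z^2$ couples the four frequencies $\xi+\pi l$, $l\in\{0,1\}^2$, through a $12\times12$ matrix $\hat E_k(\xi)$. The limit coarse grid symbol is

$$\mathcal K_c(\xi)=\sum_l\phi(\xi+\pi l)^2\,\mathcal K(\xi+\pi l).$$

It is invertible for $\xi\notin\pi\mathbb Z^2$, because $\mu$ and $\beta$ are positive and $\sum_l\phi(\xi+\pi l)=1$. Hence $\hat E_k$ converges to a limit $\hat E$, with all derivatives, locally uniformly on this set. The next lemma transfers the spectral radius $\rho(\hat E)$ to the method on $\Omega$.

**Lemma 5.** *For every admissible family of norms and every $\xi_0\notin\pi\mathbb Z^2$, we have $\liminf\|E_k\|_{(k)}\ge\rho(\hat E(\xi_0))$ along the subsequence (26).*

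*Proof.* Suppose that $\|E_k\|_{(k)}\le\varrho$ for infinitely many of these $k$, where $0<\varrho<\varrho'<\rho(\hat E(\xi_0))$. Choose a small ball $U$ about $\xi_0$ on which $\rho(\hat E_k)\ge\varrho'$ for large $k$, and a non-zero function $\zeta\in C_c^\infty(U)$.

For each of the twelve unit vectors $\mathbf b$, let $e^n$ be the lattice function whose Fourier transform at the four coupled frequencies is $\zeta\hat E_k^n\mathbf b$. The Frobenius norm dominates the spectral radius, so Parseval's identity gives

$$\sum_{\mathbf b}\|e^n\|_{\ell^2}^2\ge c\,\varrho'^{\,2n} \tag{27}$$

with $c>0$ independent of $k$ and $n$. On the lattice,

$$e^{n+1}=\mathcal M_k^me^n-Pg^n,\qquad\mathcal K_{k-1}g^n=P^T\mathcal K_k\mathcal M_k^me^n, \tag{28}$$

where $P$ is the prolongation and $g^n$ is the coarse grid correction.

By the product rule, the derivatives of order $J$ of the Fourier transforms of $e^n$ and $g^n$ are bounded by $C_J(n+1)^J\Gamma^n$. Here $\Gamma\ge1$ is independent of $J$, $n$ and $k$. Therefore

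$$|e^n(j)|+|g^n(j)|\le C_J'(n+1)^J\Gamma^n(1+|j|)^{-J}\quad\text{for all }J.$$

Fix $N$ and let $n\le n_k=\lceil N\ln(1/h_k)\rceil$. Then the parts of $e^n$ and $g^n$ outside the disc of half the radius are $O(h_k^\infty)$, that is, smaller than every power of $h_k$. Cutting them off gives finite element functions $\tilde e^n$ and $\tilde g^n$ on $\Omega$.

All operators in (28) have a range that is bounded independently of $k$, since $\hat A_k$ and $\hat S_k$ are diagonal. So $\tilde e^n$ and $\tilde g^n$ satisfy (28) on $\Omega$ up to $O(h_k^\infty)$. By (13), $\|\mathcal K_{k-1}^{-1}\|_{\ell^2}$ grows at most like a power of $1/h_k$. It follows that

$$\tilde e^{n+1}=E_k\tilde e^n+O(h_k^\infty).$$

We estimate real and imaginary parts in $\|\cdot\|_{(k)}$ and return to the Euclidean norm. This gives

$$\|e^{n_k}\|_{\ell^2}\le h_k^{-N_1}\varrho^{\,n_k}+O(h_k^\infty),$$

with $N_1$ independent of $N$. For $N\ln(\varrho'/\varrho)>N_1$ this contradicts (27) as $k\to\infty$. □

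It remains to bound $\rho(\hat E)$ from below. Take $\xi=(\xi_1,0)$ and $z=\sin^2(\xi_1/2)\in(0,1)$. Then

$$\phi=1-z,\qquad\mu=1-\tfrac23z,\qquad\beta=bz\quad\text{with a constant }b\in(0,\tfrac12].$$

The shift $\xi_1\mapsto\xi_1+\pi$ replaces $z$ by $1-z$, and $\phi$ vanishes at the other two frequencies. So $\hat E(\xi)$ has a $4\times4$ diagonal block $E(z)$, which acts on $(y,p)$ at the frequencies belonging to $z$ and $1-z$.

On $(y,p)$ the symbols are

$$\mathcal K(z)=\begin{pmatrix}0&1\\1&0\end{pmatrix}(\beta I+a\mu Z),\qquad Z=\begin{pmatrix}0&0\\1&0\end{pmatrix},$$

$$\mathcal M(z)=\begin{pmatrix}(1-a\mu)(1-\beta^2)&-\beta(1-\beta^2)\\(1-a\mu)\beta&1-\beta^2\end{pmatrix},$$

and $\mathcal K_c=(1-z)^2\mathcal K(z)+z^2\mathcal K(1-z)$. We use $Z^2=0$ and $z\mu(1-z)-(1-z)\mu(z)=2z-1$, where $\mu$ is regarded as a function of $z$. The first diagonal block of the coarse grid correction is then

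$$I-(1-z)^2\mathcal K_c^{-1}\mathcal K(z)=z^2\mathcal K_c^{-1}\mathcal K(1-z)=zI-(1-2z)\frac abZ.$$

The second one is obtained by replacing $z$ with $1-z$.

Let $\lambda_\pm$ be the eigenvalues of $\mathcal M(z)$, with $r(z)=|\lambda_+|\ge|\lambda_-|$, and let $U_m=\sum_{j=0}^{m-1}\lambda_+^{m-1-j}\lambda_-^j$. The upper right entry of $\mathcal M(z)^m$ is $-\beta(1-\beta^2)U_m$. Hence $\operatorname{tr}E(z)=F(z)+F(1-z)$ with

$$F(z)=z\big[\lambda_+^m+\lambda_-^m+(1-2z)\,a\,(1-\beta^2)\,U_m\big].$$

For $\rho^*=\sup_{0<z<1}\rho(E(z))$ we obtain

$$4\rho^*\ge|F(z)+F(1-z)|,\qquad\rho^*\ge r(\tfrac12)^m. \tag{29}$$

The second inequality holds because at $z=\frac12$ the two frequencies have equal symbols, so the coarse grid correction leaves vectors of the form $(v,-v)$ unchanged.

In the next two lemmas all constants are absolute. We set $\delta(z)=\beta^2+\min(a,\beta^2/a)$, with $\delta=\beta^2$ if $a=0$.

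**Lemma 6.**

1. $-\ln r(z)\sim\delta(z)$.
2. $|F(z)|\le Ce^{-cm\delta(z)}$.
3. *If $\beta\le a/12$ and $z\le\frac12$, then $F(z)\ge z\,r(z)^m$.*
4. *Every closed interval in $(0,1)$ of length at least $2\pi/(mb)$ on which $\beta\ge a$ contains a point with $F(z)=2z\,r(z)^m$.*

*Proof.* We have $\operatorname{tr}\mathcal M=(2-a\mu)(1-\beta^2)$ and $\det\mathcal M=(1-a\mu)(1-\beta^2)$. So $\lambda_\pm=1/(1+g_\pm)$, where $g_\pm$ are the roots of $g^2-\tilde ag+\tilde\beta^2$ and

$$\tilde a=\frac{a\mu}{1-a\mu}\in[a/3,2a],\qquad\tilde\beta=\frac\beta{\sqrt{\det\mathcal M}}\in(\beta,2\beta].$$

If the roots are not real, then $a\le12\beta$ and $r^{-2}=1+\tilde a+\tilde\beta^2$. Thus $-\ln r\sim a+\beta^2\sim\delta$. If they are real, they are positive and $\beta\le a$. The smaller one lies between $\tilde\beta^2/\tilde a$ and $2\tilde\beta^2/\tilde a$ and is at most $\frac12$, so $-\ln r\sim\beta^2/a\sim\delta$. This proves 1. The roots are real for $\beta\le a/12$, which proves 3.

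From $|\lambda_-|^2\le\det\mathcal M\le e^{-a/3}$ we get $|\lambda_-|\le r^{1/2}e^{-a/12}$. Summing a geometric series gives $a|U_m|\le Cr^{(m-1)/2}$, and 2 follows from 1.

For $\beta\ge a$ we have $\lambda_\pm=re^{\pm i\alpha}$ with $0<\alpha<\pi/2$ and

$$\sin^2\alpha=\beta^2-(1-\beta^2)\frac{a^2\mu^2}{4(1-a\mu)}.$$

The subtracted term is non-negative and non-increasing in $z$. Hence $\sin\alpha\le\beta$ and $(\sin^2\alpha)'\ge2b\beta$, which together give $\alpha'(z)\ge b$. The interval therefore contains a point with $m\alpha\in2\pi\mathbb Z$. There $U_m=0$ and $\lambda_\pm^m=r^m$, which proves 4. □

**Lemma 7.** *For all $a\in[0,\frac12]$, $b\in(0,\frac12]$ and $m\ge2$,*

$$\rho^*\ge\frac c{\sqrt m}\left(\sqrt a+e^{-Cam}\right). \tag{30}$$

*Proof.* *Step 1: creeping components.* We show that $\rho^*\ge c\sqrt{a/m}$ if $am\ge576$. Put $z_0=\sqrt{a/m}/b$, so that $m\delta(z)\le2(z/z_0)^2$. Let $\varepsilon\le\frac14$ be a small absolute constant. If $z_0\ge\varepsilon$, then $\rho^*\ge r(\frac12)^m\ge e^{-C/\varepsilon^2}$ and we are done.

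Let $z_0<\varepsilon$. On $[z_0,2z_0]$ we have $\beta\le2\sqrt{a/m}\le a/12$. Parts 1 and 3 of Lemma 6 give $F(z)\ge c_1z_0$ there, with $c_1$ independent of $\varepsilon$. We need one such $z$ for which $F(1-z)$ does not cancel this term.

- If $b\ge2a$, the points $1-z$ fill an interval of length $z_0\ge24/(mb)$ on which $\beta\ge a$. By part 4, $F(1-z)\ge0$ for one of them.
- If $b<2a$, then $m\delta(1-z)\ge mb^2/(4a)=1/(4z_0^2)$. By part 2, $|F(1-z)|\le c_1z_0/2$ if $\varepsilon$ is small enough.

In both cases (29) gives $\rho^*\ge c_1z_0/8\ge c\sqrt{a/m}$.

*Step 2: oscillating components.* We show that $\rho^*\ge cm^{-1/2}e^{-Cam}$ for all $a$. Put $Y=mb^2$, and let $\Lambda\ge512$ be a large absolute constant. Note that $m\delta\le am+m\beta^2$. If $Y\le\Lambda(1+am)$, then

$$\rho^*\ge r(\tfrac12)^m\ge e^{-C(1+\Lambda)(1+am)},$$

which suffices.

Otherwise put $z_0=(a+m^{-1/2})/b$. Then $Yz_0^2\le2(1+am)$, and so $8z_0\le\frac12$. The interval $[z_0,8z_0]$ has length at least $2\pi/(mb)$. On it $\beta\ge a$ and $m\delta\le129(1+am)$. By parts 1 and 4 it contains a point with

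$$F(z)\ge Y^{-1/2}e^{-C_2(1+am)}\ge Y^{-1/2}e^{-C_2Y/\Lambda},$$

where $C_2$ is independent of $\Lambda$. By part 2, $|F(1-z)|\le Ce^{-cY}$. Since $Y>\Lambda$, this is at most $F(z)/2$ if $\Lambda$ is large enough. The claim follows from (29) and $Y\le m$.

If $am\ge576$, the two steps together give (30). If $am<576$, Step 2 alone does. □

We can now state the second main result.

**Theorem 5.** *Let $m\ge2$ and $\nu>0$, let $\sigma,\tau$ satisfy (10), and let $(\gamma_k)$ be a bounded non-negative sequence. These parameters may depend on $m$ and $\nu$. Then, for every admissible family of norms,*

$$\liminf_{k\to\infty}\|E_k\|_{(k)}\ge c\,\frac{\sqrt{\ln m}}m$$

*with an absolute constant $c>0$. Moreover:*

1. *If $\gamma_k=\gamma>0$ for all $k$, the lower limit is at least $c/\sqrt m$.*
2. *For the weights (14), it is at least $c'/\sqrt{(1+\theta)m}$, where $c'>0$ depends only on $\mathcal T_0$ and $\sigma$.*

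*Proof.* Choose a subsequence that realizes the lower limit and satisfies (26). By Lemmas 5 and 7, the lower limit is at least the right-hand side of (30). If $am\ge(\ln m)/(4C)$, the first term of (30) gives the assertion. Otherwise the second term is at least $cm^{-3/4}$, which also suffices.

In case 1 we have $a=0$. In case 2 we have $a=2\sigma/(1+\theta\ell_0h_k^2/t_k)$, and $h_k^2/t_k$ does not depend on $k$. □

Part 1 with $\gamma=1$ shows that the two-grid rate $O(1/\sqrt m)$ of [13] is sharp. Part 2 shows that Theorem 4 is sharp over its whole range of $\theta$. By (9), the latter statement extends to the W-cycle in the norm $|||\cdot|||_{0,k}$ for large $m$.

## 8 Concluding remarks

Within the family considered here, the best order of convergence is $\sqrt{\ln m}/m$. It is reached when the state block of $\hat A_k$ is larger than the mass matrix by a factor of order $m/\ln m$ on fine grids. The logarithm is the price of using one friction coefficient for all frequencies.

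The lower bound concerns contraction numbers in admissible norms. It does not assert a bound for the spectral radius of $E_k$ on a fixed grid. It also does not cover weights that vary in space or from step to step, larger patches, or the multiplicative smoother.

Both main results describe the dependence on $m$. We have not optimized the constants or carried out numerical experiments, and we make no claim about the most economical number of smoothing steps in practice.

Theorem 1 is purely algebraic. It applies to any saddle point matrix of the form (1) with positive definite block $A$, provided that $\mathcal Q>0$ and $\hat A-A\le\kappa A$. For another problem, the remaining task is to find a norm in which the coarse grid correction can exploit it.
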